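# On the Cost of High-Dimensional Secondary Predictors in Partial Dimension Reduction for Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

Partial dimension reduction compresses $p$ primary predictors while adjusting for $q$ secondary ones. We determine how many observations this takes when $q$ may far exceed the sample size $n$. The predictors are independent standard normal, the response depends on a fixed number of indices from each group, and no sparsity is assumed. Each link has an interaction order $b\in\{0,1,\dots,\infty\}$. Suppose that $b$ is finite and that the conditional density of the response, relative to its marginal law, is smooth and bounded above and below. Then the minimax risk for the partial central subspace is of order $\min\{1,(p/n)(1+q/n)^b\}$, and this rate is attained without knowing the link. For one primary index and a known link of this kind with $b\ge1$, we also find the exact limiting risk as $p\to\infty$, $q/p\to\infty$ and $n^{b+1}/(pq^b)\to\alpha$, for all but countably many $\alpha$. The limit gives an explicit recovery threshold, at which the risk can jump.

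KEY WORDS: Dichotomization; Minimax risk; Partial central subspace; Phase transition.

## 1. INTRODUCTION

Consider a real response $Y$, primary predictors $X\in\mathbb R^p$ and secondary predictors $W\in\mathbb R^q$. The partial central subspace $\mathcal S^{(W)}_{Y|X}$ of Chiaromonte, Cook, and Li (2002) is the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W)$. Feng, Wen, Yu, and Zhu (2013) proposed to estimate it for continuous $W$ by dichotomizing the coordinates of $W$ and averaging over the cut points. They observed that this ignores any index structure in $W$, and they left large $q$ as an open problem.

The underlying question is whether one must learn how $W$ acts in order to reduce $X$. We answer it in the model

$$
(X,W)\sim N(0,I_{p+q}),\qquad Y\mid X,W\sim K(\cdot\mid T,Z),\qquad T=B^TX,\quad Z=\Theta^TW. \tag{1.1}
$$

Here $B$ ($p\times d$) and $\Theta$ ($q\times r$) are unknown matrices with orthonormal columns. The link $K$ and the integers $d,r\ge1$ are fixed, while $n$, $p>d$ and $q\ge r$ are arbitrary. We assume that $T$ cannot be replaced by a proper projection of itself, so that $\mathcal S^{(W)}_{Y|X}=\operatorname{span}(B)$.

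Jointly normal predictors with known nonsingular covariance can be brought to this form by regressing $X$ on $W$ and standardizing. This adds at most $d$ indices of $W$, and our results then refer to the transformed link. The reduction matters because dichotomization need not preserve conditional independence when $X$ and $W$ are dependent. For example, independent noisy copies of a scalar $W$ remain dependent given its sign. We therefore do not use Proposition 1 of Feng et al.

We measure accuracy by the squared trace correlation. The minimax risk from $n$ independent observations is

$$
\mathcal R(n,p,q)=\inf_{\hat P}\sup_{B,\Theta}E\{1-\operatorname{tr}(\hat PBB^T)/d\},
$$

where $\hat P$ is a projection of rank $d$ that may depend on $K$. Section 2 attaches to each link an interaction order $b$. If $b<\infty$ and the link satisfies the regularity condition (R) of Section 3, then

$$
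\mathcal R(n,p,q)\asymp\min\Big\{1,\ \frac pn\Big(1+\frac qn\Big)^b\Big\}. \tag{1.2}
$$

Thus, for $q\ge p$, consistency is possible exactly when

$$
n\gg p^{1/(b+1)}q^{b/(b+1)}.
$$

Every value of $b$ occurs. When $q\gg p$, this sample size can be $o(q)$, too small to estimate $\Theta$ at all. For $d=1$, $b\ge1$, $p\to\infty$ and $q/p\to\infty$, Theorem 3 gives the limit of $\mathcal R$ on the critical scale.

Existing theory for index models mainly treats the whole index space, which without sparsity takes of order $p+q$ observations. See Lin et al. (2021) for minimax rates, Barbier et al. (2019) and Aubin et al. (2018) for proportional asymptotics, and Damian, Lee, and Bruna (2025) for computational limits. Troiani et al. (2024) describe how learned directions help to reveal others, and our recursion uses this mechanism at vanishing signal strength. Dicker (2014) and Kong and Valiant (2018) showed that certain scalar functionals can be estimated from fewer observations than predictors.

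The closest precedents concern a low-rank rectangular matrix in additive noise. Its shorter singular vectors can be estimable when the longer ones are not (Cai and Zhang 2018), and Montanari and Wu (2024) found exact limits for diverging aspect ratios. That bilinear problem is the analogue of $b=1$. To our knowledge, neither (1.2) nor Theorem 3 was previously available for nonlinear links.

Section 2 gives the estimator, Section 3 the lower bound, and Section 4 the exact risk. Examples are in Section 5 and limitations in Section 6. The Appendix contains the proofs.

## 2. ESTIMATION WITH LEARNED DICHOTOMIES

### 2.1 The Interaction Order

A *label* is a function $\psi(x,y)=I(y\le y_0)\cos(\omega^Tx+\varphi)$ with $y_0$ rational, $\omega\in\mathbb R^p$ and $\varphi\in\{0,\pi/2\}$. It is *aligned* if $\omega\in\operatorname{span}(B)$. Write $\mathcal Df(x)=xf(x)-\nabla f(x)$, acting on the $x$ argument of a label. For square-integrable $H=H(W)$, put

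$$
g(\psi,H)=E\{H\,\mathcal D\psi(X,Y)\}\in\mathbb R^p .
$$

With $H=1$, these are essentially the Fourier vectors of Zhu and Zeng (2006).

**Proposition 1.** Every $g(\psi,H)$ lies in $\operatorname{span}(B)$. The vectors with aligned $\psi$ and $H=\cos(a^TZ+\varphi)$, $a\in\mathbb R^r$, span $\operatorname{span}(B)$. Those with aligned $\psi$ and $H=1$ span the central subspace $\mathcal S_{Y|X}$.

The difficulty is to find useful functions $H$ when $\Theta$ cannot be estimated. For vectors $c_1,\dots,c_k$, define the Wick product

$$
h[c_1,\dots,c_k](z)=(-1)^ke^{|z|^2/2}\,\partial_{c_1}\cdots\partial_{c_k}e^{-|z|^2/2}.
$$

A *forest* $\mathcal F=(\tau_1,\dots,\tau_k)$ is a finite list of rooted trees with a label at each vertex. Let $|\mathcal F|$ be its number of vertices. Starting from $h_\varnothing=1$, define recursively

$$
c(\tau)=E\{\psi(X,Y)\,\mathcal Dh_{\mathcal F'}(Z)\}\in\mathbb R^r,\qquad h_{\mathcal F}=h[c(\tau_1),\dots,c(\tau_k)].
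$$

Here $\psi$ is the root label of $\tau$, and $\mathcal F'$ is the forest left when that root is removed.

Let $\mathcal S_j$ be the span of the vectors $g(\psi,h_{\mathcal F}(Z))$ with $|\mathcal F|\le j$ and all labels aligned. Then $\mathcal S_{Y|X}=\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots\subseteq\operatorname{span}(B)$. The *interaction order* is

$$
b=\min\{j:\mathcal S_j=\operatorname{span}(B)\},
$$

with $b=\infty$ if there is no such $j$. It depends only on $K$. For finite $b$, write $N=n(1+q/n)^{-b}$.

### 2.2 The Estimation Procedure

Fix an integer $L$. Append independent standard normal coordinates to $W$, if necessary, so that its dimension is $q'=\max(q,Ln)$. Split the sample into $L+2$ folds of size $n_0=\lfloor n/(L+2)\rfloor$. Restrict the labels to the first $L$ rationals $y_0$ in a fixed enumeration, and to $\omega$ in a minimal $1/L$-net of the ball of radius $L$.

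*Step 1.* For each forest with at most $L$ vertices, order the vertices with children before parents. At the $m$th vertex, with label $\psi$, use fold $m$ to compute

$$
\tilde v=\frac1{n_0}\sum_i\varsigma_i\Big\{\prod_{l}\operatorname{sgn}(v_l^TW_i)\Big\}PW_i,\qquad v=\tilde v/|\tilde v|.
$$

The $v_l$ are the vectors of its children, and $P$ projects orthogonally to the vectors of all earlier vertices of this forest. The $\varsigma_i$ are random signs, drawn independently given the data, with means $\psi(X_i,Y_i)$. Set $H_{\mathcal F}(W)=\prod\operatorname{sgn}(v^TW)$, the product being over the roots.

*Step 2.* Estimate every $g(\psi,H_{\mathcal F})$ by its sample mean on fold $L+1$. Select the $d$ pairs $(\psi,\mathcal F)$ whose estimates form the matrix with the largest $d$th singular value.

*Step 3.* Re-estimate those $d$ vectors on the last fold. Let $\hat P$ project onto a $d$-dimensional space containing them.

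**Theorem 1.** For any link $K$ in (1.1), there is $L_0$ such that each $L\ge L_0$ has a constant $C=C(K,L)$ with the following properties.

(a) If $b<\infty$, the risk of $\hat P$ is at most $C\min(1,p/N)$ for all $n,p,q,B,\Theta$.

(b) Suppose the functions from Step 1 are replaced by $\cos(v^TW+\varphi)$, with $v$ in a minimal $1/L$-net of the ball of radius $L$ in $\mathbb R^q$. Then for every $b\le\infty$ the risk is at most $C\min(1,p/n)$ whenever $n\ge Cq$.

Apart from requiring $L$ to be large enough, the procedure uses none of $K$, $r$ and $b$. Its cost is polynomial in $n$ and $q$ and exponential in $p$.

## 3. THE MINIMAX RATE

Let $\mu$ be the marginal law of $Y$. The remaining theorems use the following condition.

**(R)** $K(dy\mid t,z)=\kappa(y,t,z)\mu(dy)$, where $\kappa$ is bounded away from zero, and $\kappa$ and its partial derivatives in $(t,z)$ up to order five are bounded and continuous in $(t,z)$.

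This covers categorical responses whose class probabilities have five bounded continuous derivatives and stay away from zero. It also covers regressions with a bounded, equally smooth mean function and logistic or Student errors.

**Theorem 2.** Under (1.1) and (R), there is $c=c(K)>0$ such that the following hold for all $n,p,q$.

(a) If $b<\infty$, then $\mathcal R(n,p,q)\ge c\min(1,p/N)$.

(b) If $b=\infty$, then $\mathcal R(n,p,q)\ge c\min(1,p/n)$, and $\mathcal R(n,p,q)\ge c$ whenever $n\le cq$.

Theorems 1 and 2 give (1.2). They also show that, for fixed $p$ and under (R), a sample size proportional to $q$ is unavoidable exactly when $b=\infty$.

## 4. EXACT RISK FOR ONE PRIMARY INDEX

Let $d=1$ and $1\le b<\infty$. Take standard normal $T,T'$ with correlation $\rho$. Independently, take standard normal $Z,Z'\in\mathbb R^r$ with $E(ZZ'^T)=A$. For scalar or vector functions $f,f'$, put

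$$
\Psi_{f,f'}(\rho,A)=\int E\{f(y,T,Z)f'(y,T',Z')^T\}\,\mu(dy),
$$

and write $\Psi_f=\Psi_{f,f}$. For small $\varepsilon>0$, define

$$
A_0=0,\qquad A_{l+1}=\varepsilon\,\Psi_{\nabla_z\kappa}(\rho,A_l),\qquad
\xi'(\rho)=\lim_{\varepsilon\downarrow0}\varepsilon^{-b}\Psi_{\partial_t\kappa}(\rho,A_b),\qquad \xi(0)=0. \tag{4.1}
$$

The recursion is a weak-signal form of the state evolution in Aubin et al. (2018).

**Proposition 2.** Under (R), the limit $\xi'$ exists and is twice continuously differentiable on $[-1,1]$. It is a power series with nonnegative coefficients.

**Theorem 3.** Assume (1.1), (R), $d=1$ and $1\le b<\infty$. Let

$$
p\to\infty,\qquad q/p\to\infty,\qquad \frac{n^{b+1}}{p\,q^b}\to\alpha\in(0,\infty).
$$

For all but countably many $\alpha$, the function

$$
x\longmapsto \alpha\,\xi(x)+x+\log(1-x),\qquad 0\le x<1, \tag{4.2}
$$

has a unique maximizer $\rho_*$. Whenever it does,

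$$
\mathcal R(n,p,q)\longrightarrow1-\rho_* .
$$

Moreover, $\xi(x)>0$ for $x>0$. With

$$
\alpha_c=\inf_{0<x<1}\frac{-x-\log(1-x)}{\xi(x)},
$$

we have $\mathcal R\to1$ if $\alpha<\alpha_c$, and $\limsup\mathcal R<1$ if $\alpha>\alpha_c$.

Expression (4.2) has the form found in spiked tensor estimation (Lesieur et al. 2017), here with a spherical prior and a mixture of tensor orders. The $q$-dimensional nuisance parameter affects the limit only through the scale $n(n/q)^b$ and the function $\xi$.

## 5. EXAMPLES

### 5.1 Partially Linear Multi-Index Models

With jointly normal predictors, the reduction in Section 1 turns the partially linear multi-index model of Feng et al. into

$$
Y=\theta^TZ+m(A_1T+A_2Z)+e,
$$

with $A_1$ invertible. Suppose that $e$ is integrable and independent of the predictors. Suppose also that $m$ is continuous, of polynomial growth, and not constant along any direction.

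Up to a constant, $E(Y\mid T)$ is a Gaussian convolution of $m$ evaluated at $A_1T$. Such convolution is injective on tempered distributions, so $E(Y\mid T)$ varies in every direction. Hence $b=0$, and Theorem 1 gives risk $O(p/n)$ for every $q$. Positive orders arise when a direction of $X$ is visible only jointly with $W$.

### 5.2 Interactions

Let $Y=\pm1$, with

$$
4E(Y\mid T,Z)=\sin T\sin Z_1\sin Z_2+a_1\sin Z_1+a_2\sin Z_2 .
$$

A Wick product reveals $T$ only if it involves both $Z_1$ and $Z_2$. An index with a main effect is reached by a one-vertex tree. If only $Z_1$ has a main effect, reaching $Z_2$ takes two vertices. If neither has one, every $c(\tau)$ vanishes. For $q\ge p$, this gives:

| $(a_1,a_2)$ | $b$ | Critical order of $n$ |
|---|---|---|
| $(1,1)$ | $2$ | $p^{1/3}q^{2/3}$ |
| $(1,0)$ | $3$ | $p^{1/4}q^{3/4}$ |
| $(0,0)$ | $\infty$ | $q$ |

Thus terms that do not involve $X$ change the exponent for reducing $X$. A product of $k$ secondary factors with all $k$ main effects gives $b=k$.

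If $Z=(W_1,W_2)^T$, then $X$ is independent of $(Y,W_j)$ for every $j$. The approximation (2.2) of Feng et al., which dichotomizes one coordinate at a time, then has nothing to detect.

### 5.3 Explicit Thresholds

Let $d=r=1$ and $1\le b<\infty$. With $\mathrm{He}_k$ the monic Hermite polynomial, put

$$
\zeta_k(y,t)=E\{\mathrm{He}_k(Z)\mid Y=y,T=t\},\qquad m_k(\rho)=\int E\{\zeta_k(y,T)\zeta_k(y,T')\}\,\mu(dy).
$$

Then (4.1) gives $\xi'=m_1^b\,m_b'/b!$. For $b\ge2$, the function $m_1$ is the constant $\operatorname{var}\{E(Z\mid Y)\}$, the eigenvalue of sliced inverse regression on $W$ (Li 1991).

For $Y=\pm1$ with $E(Y\mid T,Z)=\frac12\sin T\sin Z$, we get $b=1$ and $\xi(x)=\sinh^2(x)/(32e^4)$. Comparing power series gives $\alpha_c=16e^4$, so recovery begins at $n=4e^2\sqrt{pq}$.

If $\sin T$ is replaced by $\cos T-e^{-1/2}$, then $\xi(x)=(\cosh x-1)^2/(32e^4)$. Positive maximizers of (4.2) satisfy $\alpha\xi'(x)=x/(1-x)$, so they stay away from zero for bounded $\alpha$. The limiting risk therefore jumps at the threshold.

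## 6. FURTHER DISCUSSION

All results assume normal predictors with known covariance and a fixed number of indices. Theorem 1 allows any link, but condition (R) in Theorems 2 and 3 excludes additive normal errors. Theorem 3 is attained by a Bayes rule that uses the link. We have not shown that its limit is attainable for an unknown link, nor found the limit for $d>1$. We make no claim about computation in time polynomial in $p$.

## APPENDIX

Constants $c,C$ do not depend on $n,p,q,B,\Theta$. For a multi-index $\mathbf k$, write $h_{\mathbf k}(z)=\prod_j\mathrm{He}_{k_j}(z_j)$. We use two standard facts (Janson 1997, chaps. 3–5). If $V,V'$ are jointly normal, each standard, with $E(V'V^T)=A$, then

$$
E\{h[c_1,\dots,c_k](V)\mid V'\}=h[Ac_1,\dots,Ac_k](V'), \tag{A.1}
$$

$$
\|h[c_1,\dots,c_k](V)\|_a\le(a-1)^{k/2}\sqrt{k!}\,\prod_l|c_l|,\qquad a\ge2. \tag{A.2}
$$

### Proof of Proposition 1

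If $v\perp\operatorname{span}(B)$, then $v^TX$ is independent of $(Y,W)$ jointly with the component of $X$ orthogonal to $v$. Gaussian integration by parts gives $v^Tg(\psi,H)=0$.

Next let $m$ be bounded and $e\in\mathbb R^d$ a unit vector, with $E\{m(T)e^T\mathcal D\exp(i\omega^TT)\}=0$ for all $\omega$. This says that $\exp(|\omega|^2/2)E\{m(T)\exp(i\omega^TT)\}$ has zero derivative in direction $e$. Fourier uniqueness then gives $m(T)=E\{m(T)\mid(I-ee^T)T\}$.

If $Be$ is orthogonal to all vectors in the second assertion, apply this to $m(T)=E\{I(Y\le y_0)\cos(a^TZ+\varphi)\mid T\}$. The law of $(Y,Z)$ given $T$ is then free of $e^TT$, contrary to minimality. The same two arguments with $W$ omitted prove the last assertion. □

### Proof of Theorem 1

Put $\epsilon=n_0/q'\le1/L$ and $\gamma=\sqrt{2/\pi}$.

**Lemma A.1.** Given $j$ and $\eta>0$, there are $\epsilon_0,c,C>0$, depending only on $(j,r,\eta)$, with the following property. If $\epsilon\le\epsilon_0$ and $|\mathcal F|=j$, then with probability at least $1-C\exp(-cn_0\epsilon^j)$,

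$$
\big\|(\gamma^2\epsilon)^{-j/2}E\{H_{\mathcal F}(W)\mid Z\}-h_{\mathcal F}(Z)\big\|_2\le\eta .
$$

Here $W$ is a new observation and the training folds are held fixed.

*Proof.* Let $v_1,\dots,v_k$ be orthonormal, with $a_l=\Theta^Tv_l=O(\sqrt\epsilon)$. Let $v_0$ be orthogonal to them, with $|v_0|\le1$, and put $H=\prod_{l=1}^k\operatorname{sgn}(v_l^TW)$.

Expand $\operatorname{sgn}=\sum_{m\text{ odd}}s_m\mathrm{He}_m/\sqrt{m!}$, where $s_1=\gamma$ and $|s_m|\le1$. By orthogonality, each resulting term of $H$ or $Hv_0^TW$ is a multiple of a Wick product. By (A.1) and (A.2), the conditional expectation given $Z$ of the term with degrees $m_l$ has norm at most $C\prod_l(\sqrt{k+1}\,|a_l|)^{m_l}$. Summing gives, in $L^2$,

$$
\begin{aligned}
E(H\mid Z)&=\gamma^kh[a_1,\dots,a_k]+O\big(\epsilon\textstyle\prod_l|a_l|\big),\\
E(Hv_0^TW\mid Z)&=\gamma^kh[a_1,\dots,a_k,\Theta^Tv_0]+O\big(\epsilon\textstyle\prod_l|a_l|\big).
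\end{aligned} \tag{A.3}
$$

Fix a small $\eta'>0$. We show by induction that a vertex with subtree $\tau$ satisfies

$$
\Theta^Tv=\gamma^{|\tau|-1}\epsilon^{|\tau|/2}\{c(\tau)+O(\eta'+\epsilon)\}. \tag{A.4}
$$

The vectors $c(\tau)$ are bounded uniformly over labels. Condition on the earlier folds. For a coordinate vector $e\in\mathbb R^r$, take $v_0=P\Theta e$. By the induction hypothesis, $\Theta^Tv_0=e+O(\epsilon)$. Since $(X,Y)\perp\!\!\!\perp W\mid Z$ and $h[c_1,\dots,c_k,e]=e^T\mathcal Dh[c_1,\dots,c_k]$, (A.3) gives

$$
E(\Theta^T\tilde v)=(\gamma^2\epsilon)^{(|\tau|-1)/2}\{c(\tau)+O(\eta'+\epsilon)\}.
$$

The summands of $\Theta^T\tilde v$ are sub-Gaussian. Its deviation from the mean is therefore at most $\eta'\epsilon^{(|\tau|-1)/2}$, except with probability $C\exp(-c\eta'^2n_0\epsilon^j)$.

The coefficients of $PW_i$ are signs that are independent of the part of $W_i$ orthogonal to $\Theta$ and to the earlier vectors. That part of $\tilde v$ is thus $N(0,I/n_0)$ in dimension $q'-O(1)$. The rest lies in a space of dimension at most $r$, and has norm $O(1)$ except with probability $Ce^{-cn_0}$. Hence $\epsilon|\tilde v|^2=1+O(\eta'+\epsilon)$ with the required probability. This proves (A.4). The first line of (A.3), applied to the roots, proves the lemma. □

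For part (a), choose $d$ aligned pairs $(\psi,\mathcal F)$ with $|\mathcal F|\le b$ whose vectors $g(\psi,h_{\mathcal F})$ have $d$th singular value $4\sigma>0$. In the coordinates $T$, this choice depends only on $K$. The functions $\psi$ and $v^T\mathcal D\psi$, $|v|=1$, are locally Lipschitz in $\omega$ as elements of $L^2$, uniformly in $p$. For large $L$, moving all frequencies to the net therefore leaves the singular value above $3\sigma$.

Put $u=\sigma(\gamma^2\epsilon)^{b/2}$, so that $n_0u^2\asymp N$. By Lemma A.1, the corresponding vectors $g(\psi,H_{\mathcal F})$ have $d$th singular value at least $2u$, except with probability $Ce^{-cN}$.

There are at most $e^{Cp}$ pairs in Step 2, each with sub-Gaussian summands. By a union bound and a net of the unit sphere, all estimates are within $u/(2\sqrt d)$ of their means, except with probability $e^{Cp-cN}$. We may assume that $N/p$ exceeds a large constant, since otherwise the claim is trivial.

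On these events the selected population matrix $G$ has $d$th singular value at least $u$. By Proposition 1 it spans $\operatorname{span}(B)$. If $\hat G$ is its estimate from Step 3, then

$$
\|(I-\hat P)B\|_F^2\le u^{-2}\|\hat G-G\|_F^2 .
$$

The risk is thus at most $Cp/(n_0u^2)+Ce^{-cN}\le Cp/N$.

For part (b), Proposition 1 supplies $d$ pairs for which $u$ is a positive constant. There are at most $e^{C(p+q)}$ candidates. The same argument applies when $n\ge C(p+q)$, and the remaining case $n=O(p)$ is trivial. □

### Proof of Theorem 2

For $f(y,t,z)$, let $f_{\mathbf k}(y,t)=E\{f(y,t,Z)h_{\mathbf k}(Z)\}$. Given weights $w=(w_1,\dots,w_r)$, write $\operatorname{ord}f\ge j$ if $f_{\mathbf k}=0$ almost everywhere whenever $w\cdot\mathbf k<j$.

**Lemma A.2.** After rotating $t$ and $z$, the following hold.

(a) If $1\le b<\infty$, there is $w\in\{1,\dots,b\}^r$ with $\operatorname{ord}\partial_{z_j}\kappa\ge w_j-1$ for all $j$, and $\operatorname{ord}\partial_{t_1}\kappa\ge b$.

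(b) If $b=\infty$, there is $w\in\{0,1\}^r$ with $\operatorname{ord}\partial_{z_j}\kappa\ge w_j$ for all $j$, and $\operatorname{ord}\partial_{t_1}\kappa\ge1$.

*Proof.* Let $V_l$ be the span of the $c(\tau)$ over aligned trees with $|\tau|\le l$. Choose an orthonormal basis $e_j$ and weights $w_j\le\infty$ such that $V_l=\operatorname{span}\{e_j:w_j\le l\}$.

If $w\cdot\mathbf k=l<\infty$, multilinearity makes $h_{\mathbf k}$ a linear combination of aligned $h_{\mathcal F}$ with $|\mathcal F|\le l$. Hence $E(\psi\,\mathcal Dh_{\mathbf k})\in V_{l+1}$ and $g(\psi,h_{\mathbf k})\in\mathcal S_l$ for aligned $\psi$.

By integration by parts, the $j$th coordinate of the first vector is the integral of $\psi\,(\partial_{z_j}\kappa)_{\mathbf k}$ against $\mu\otimes N(0,I_d)$. It vanishes if $w_j>l+1$. Labels determine finite signed measures, so $(\partial_{z_j}\kappa)_{\mathbf k}=0$ in that case.

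Now take the first column of $B$ orthogonal to every $\mathcal S_l$ with $l<b$. The same argument gives $(\partial_{t_1}\kappa)_{\mathbf k}=0$ for $w\cdot\mathbf k<b$. For (a), replace $w_j$ by $\min(w_j,b)$. For (b), replace finite weights by $0$ and infinite weights by $1$. □

Fix $B$ and put $\varepsilon=n/q$. Give $\Theta$ independent $N(0,1/q)$ entries, and continue to generate $Y$ from $\kappa(y,B^TX,\Theta^TW)$. The matrix $\Theta(\Theta^T\Theta)^{-1/2}$ is uniform among matrices with orthonormal columns. By (R), substituting it for $\Theta$ changes the law of one observation by at most $C\|\Theta^T\Theta-I\|$ in Hellinger distance. For the whole sample, the total variation distance therefore satisfies

$$
\mathrm{TV}\le C\sqrt n\,\|\Theta^T\Theta-I\|,\qquad E(\mathrm{TV})\le C\sqrt\varepsilon. \tag{A.5}
$$

Write $U_i=(Y_i,T_i)$. Let $\Pi_m$ be posterior expectation over $\Theta$ given $m$ observations, and let $M=M^{(m)}=\Pi_m\Theta$ have columns $M_j$. Let $\mathbb W$ be the $m\times q$ design matrix, $\Gamma=\mathbb W\mathbb W^T/q$, and $\Omega_m=\{\|\Gamma-I\|\le\delta\}$.

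For $f$ bounded together with four continuous $z$-derivatives, define

$$
S_i(f)=\Pi_n\Big\{\frac{f(U_i,\Theta^TW_i)}{\kappa(U_i,\Theta^TW_i)}\Big\},\qquad
f^M(U,W)=E_V f\{U,M^TW+(I-M^TM)^{1/2}V\},
$$

where $V\sim N(0,I_r)$. A superscript $\circ$ means that a new pair $(U,W)$ is drawn from $\mu\otimes N(0,I_{d+q})$, independently of the data. We abbreviate $\Pi_mf(U,\Theta^TW)$ to $\Pi_mf$. Finally, for a sufficiently large constant $c_*$, put

$$
\varrho_m=I(\Omega_m)\max_{j:w_j>0}(c_*|M_j^{(m)}|)^{1/w_j}.
$$

**Lemma A.3.** Let $b\ge1$. There are $\delta,c_0>0$ such that the following hold for $m\le n\le c_0q$.

(i) $P(\Omega_m^c)\le2e^{-cq}$. On $\Omega_m$, the posterior covariance of $\operatorname{vec}\Theta$ is at most $(C/q)I$, and $\|M^{(m)}-M^{(m-1)}\|\le Cq^{-1/2}$.

(ii) $E^\circ\{I(\Omega_m)(\Pi_mf-f^M)^2\}\le C/q$.

(iii) For $b<\infty$, put $\bar\varepsilon=(\varepsilon^{b+1}+1/q)^{1/(b+1)}$. Then $E\varrho_m^{2b+2}\le C\bar\varepsilon^{\,b+1}$. If $\operatorname{ord}f\ge j$ with $0\le j\le b$, then

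$$
\|\Pi_mf\|^\circ_{2+2/b}+\|S_i(f)\|_{2+2/b}\le C\bar\varepsilon^{\,j/2}.
$$

(iv) For $b=\infty$, $E\,S_i(\partial_{t_1}\kappa)^2\le C/q$.

*Proof.* (i) The probability bound is the usual one for the singular values of a Gaussian matrix. For the covariance we use the decomposition of Bauerschmidt and Bodineau (2019).

Given $\mathbb W$, the prior of $\mathbb Z=\mathbb W\Theta$ is $N(0,\Gamma\otimes I_r)$. On $\Omega_m$, write $\mathbb Z=\mathbb A+\sqrt{1-2\delta}\,\mathbb V$. Here $\mathbb V$ is standard normal, and $\mathbb A$ is an independent normal matrix with covariance between $\delta I$ and $3\delta I$.

The likelihood of $\mathbb A$ is $\prod_i\tilde\kappa_i(\mathbb A_i)$, where $\tilde\kappa_i$ is a Gaussian smoothing of $\kappa(U_i,\cdot)$. By (R), $\|\nabla^2\log\tilde\kappa_i\|\le C_1$ whatever $\delta$ is. For $\delta\le\min\{1/4,1/(6C_1)\}$, the negative log posterior of $\mathbb A$ has Hessian at least $I/(6\delta)$. It therefore satisfies a Poincaré inequality with constant $6\delta$ (Bakry, Gentil, and Ledoux 2014, sec. 4.8).

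Given $\mathbb A$ and the data, the rows of $\mathbb Z$ are independent with bounded covariances. Their means $\mathbb A_i+(1-2\delta)\nabla\log\tilde\kappa_i(\mathbb A_i)$ are Lipschitz in $\mathbb A_i$. Thus $\mathbb Z$ has posterior covariance at most $CI$.

Now $\Theta=q^{-1}\mathbb W^T\Gamma^{-1}\mathbb Z+\Theta_\perp$, where $\Theta_\perp$ is independent of $\mathbb Z$ and keeps its prior law. This proves the covariance bound. The last claim follows from $M^{(m)}-M^{(m-1)}=\operatorname{cov}_{\Pi_{m-1}}(\Theta,\kappa)/\Pi_{m-1}\kappa$, with $\kappa$ evaluated at observation $m$, because $\Omega_m\subseteq\Omega_{m-1}$.

Integration by parts in the posterior gives, with the $S_i$ computed from $m$ observations,

$$
M_j=\frac1q\sum_{i\le m}W_iS_i(\partial_{z_j}\kappa),\qquad
|M_j|^2\le\frac2q\sum_{i\le m}S_i(\partial_{z_j}\kappa)^2\le C\varepsilon\quad\text{on }\Omega_m. \tag{A.6}
$$

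We take $c_0$ so small that $c_*|M_j|\le1$ on $\Omega_m$. In particular, $f^M$ is defined there.

(ii) This is a quantitative form of the argument of Diaconis and Freedman (1984). Fix $U$. Let $\Phi(\Sigma_1,A,\Sigma_2)=Ef(U,Z_1)f(U,Z_2)$ for centered normal vectors with covariances $\Sigma_1,\Sigma_2$ and cross-covariance $A$. By Gaussian interpolation, $\Phi$ has bounded second derivatives.

Put $Q=M^TM$, and let $\Theta,\Theta'$ be independent posterior draws. Then $E_W(\Pi_mf-f^M)^2$ is the posterior mean of

$$
\Phi(\Theta^T\Theta,\Theta^T\Theta',\Theta'^T\Theta')-2\Phi(\Theta^T\Theta,\Theta^TM,I)+\Phi(I,Q,I).
$$

Expand at $(I,Q,I)$. The terms linear in the cross-covariances have mean zero, and the other linear terms cancel in mean by symmetry. By (i), $\Theta^T\Theta'-Q$ and $\Theta^TM-Q$ have second moments $O(1/q)$. The remainder is thus at most $C(1/q+\Pi_m\|\Theta^T\Theta-I\|^2)$. Its expectation is $O(1/q)$ by the tower property.

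(iii) Let $2\le a\le2b+2$ and $c_*\ge2\sqrt{(2b+2)r}$. Apply (A.1) and (A.2) to $f=\sum f_{\mathbf k}h_{\mathbf k}/\mathbf k!$, using $|f_{\mathbf k}|\le C\sqrt{\mathbf k!}$ and $|\mathbf k|!\le r^{|\mathbf k|}\mathbf k!$. If $\operatorname{ord}f\ge j$, then given data in $\Omega_m$,

$$
\|f^M\|^\circ_a\le C\sum_{w\cdot\mathbf k\ge j}\prod_l(\sqrt{ar}\,|M_l|)^{k_l}\le C2^r\varrho_m^{\,j}.
$$

Since $\Pi_mf-f^M$ is bounded, (i) and (ii) give

$$
E^\circ|\Pi_mf|^a\le C(E\varrho_m^{aj}+1/q). \tag{A.7}
$$

With $m$ observations, $S_m(f)=\Pi_{m-1}f/\Pi_{m-1}\kappa$, evaluated at the last one. That observation has the bounded conditional density $\Pi_{m-1}\kappa$. By exchangeability, $E|S_i(f)|^a\le CE^\circ|\Pi_{m-1}f|^a$ for every $i$.

Let $x_m=E\varrho_m^{2b+2}$. Apply Jensen's inequality in (A.6), and then (A.7) with $a=(2b+2)/w_j$. This gives

$$
x_m\le C\sum_j\varepsilon^{(b+1)/w_j}\big(x_{m-1}^{1-1/w_j}+1/q\big)\le\tfrac12x_{m-1}+C\bar\varepsilon^{\,b+1},
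$$

where the second step is Young's inequality. Since $x_0=0$, the first claim follows, and (A.7) gives the second.

(iv) Repeat the argument with $a=2$ and $x_m=E\varrho_m^2$. It gives $x_m\le C\varepsilon(x_{m-1}+1/q)$. Hence $x_m\le1/q$ for small $c_0$, and (A.7) applies. □

To prove the theorem, rotate the first column of $B$ toward a unit vector $v\perp\operatorname{span}(B)$. With $\Theta$ integrated out, the score is $\sum_i(v^TX_i)S_i(\partial_{t_1}\kappa)$. The $v^TX_i$ are independent standard normals, independent of all the $S_i$. The Fisher information is therefore $nE\,S_1(\partial_{t_1}\kappa)^2$.

Let $n\le c_0q$. For $1\le b<\infty$, the information is at most $Cn\bar\varepsilon^{\,b}\le C(N+N^{1/(b+1)})\le C(N+1)$. For $b=\infty$, it is at most $C$. Alternatively, for any $n$ and $b$, we may fix an orthonormal $\Theta$ and obtain information at most $Cn$. This covers $b=0$ and $n>c_0q$. Denote the applicable bound by $\mathcal I$.

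Let $\beta_0$ be the first column of $B$, and let $v_1,\dots,v_{p-d}$ be an orthonormal basis of $\operatorname{span}(B)^\perp$. For $u\le1/2$ and $\sigma\in\{\pm1\}^{p-d}$, replace $\beta_0$ by

$$
\beta_\sigma=\sqrt{1-u^2}\,\beta_0+\frac u{\sqrt{p-d}}\sum_l\sigma_lv_l .
$$

Integrating the score along great circles shows that laws for neighboring $\sigma$ are within total variation $Cu\sqrt{\mathcal I/(p-d)}$. Take $u^2=c\min\{1,(p-d)/\mathcal I\}$. By (A.5), for small $c$ and $c_0$, this distance is at most $1/2$ also when $\Theta$ is uniform among orthonormal matrices.

Let $P_\sigma$ project onto the resulting subspace. The loss is $\|\hat P-P_\sigma\|_F^2/(2d)$, and $v_l^TP_\sigma\beta_0=\sigma_lu\sqrt{(1-u^2)/(p-d)}$. Assouad's lemma (Tsybakov 2009, thm. 2.12) gives risk at least $cu^2$. Since $p-d\ge p/(d+1)$, both parts follow. □

### Proof of Proposition 2

Use the weights of Lemma A.2(a), and let $D=\operatorname{diag}(\varepsilon^{w_j/2})$. The Hermite expansion gives

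$$
\Psi_{f,f'}(\rho,A)=\sum_{|\mathbf k|=|\mathbf k'|}\frac{\int E\{f_{\mathbf k}(y,T)f'_{\mathbf k'}(y,T')\}\mu(dy)}{\mathbf k!\,\mathbf k'!}\,E\{h_{\mathbf k}(Z)h_{\mathbf k'}(Z')\}.
$$

The last factor is a sum, over $|\mathbf k|!$ matchings, of products of entries of $A$. Replacing $A$ by $DAD$ multiplies it by $\varepsilon^{(w\cdot\mathbf k+w\cdot\mathbf k')/2}$. The whole term is then at most $C(r\|A\|)^{|\mathbf k|}$ times this power.

If $\operatorname{ord}f\ge j$ and $\operatorname{ord}f'\ge j'$, it follows that

$$
\varepsilon^{-(j+j')/2}\Psi_{f,f'}(\rho,DAD)\to\Psi^*_{f,f'}(\rho,A) \tag{A.8}
$$

uniformly in $\rho$ and bounded $A$. Here $\Psi^*$ is the finite sum of terms with $w\cdot\mathbf k=j$ and $w\cdot\mathbf k'=j'$. We always use the order $w_l-1$ for $\partial_{z_l}\kappa$ and the order $b$ for $\partial_t\kappa$.

Consider the system

$$
A_{lm}=\Psi^*_{\partial_{z_l}\kappa,\,\partial_{z_m}\kappa}(\rho,A). \tag{A.9}
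$$

Its right side involves only entries $A_{l'm'}$ with $w_{l'}<w_l$. It therefore has a unique solution $\Lambda(\rho)$, reached after $b$ iterations. By (A.8), $D^{-1}A_bD^{-1}\to\Lambda(\rho)$, and

$$
\xi'(\rho)=\Psi^*_{\partial_t\kappa}\{\rho,\Lambda(\rho)\}.
$$

Smoothness follows from (R), because differentiating $Ef(T)f'(T')$ in $\rho$ differentiates each factor once.

Take unit vectors $\sigma_1,\dots,\sigma_k$ in any dimension. Suppose the block matrix $\{A_l(\sigma_i^T\sigma_j)\}$ is positive semidefinite, as it is for $l=0$. Let $(G_i)$ be normal with this covariance, and let $X$ be an independent standard normal vector. Add independent normal noise to $G_i$ to obtain a standard normal $Z_i$.

Then $\Psi_f\{\sigma_i^T\sigma_j,A_l(\sigma_i^T\sigma_j)\}$ is the Gram matrix of the functions $E\{f(y,\sigma_i^TX,Z_i)\mid X,G_i\}$. By induction and passage to the limit, $\xi'$ is a continuous positive definite function on every sphere. Schoenberg's (1942) theorem states that such a function is a power series with nonnegative coefficients. □

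### Proof of Theorem 3

Here $\varepsilon^{b+1}\sim\alpha p/q$. Hence $\varepsilon\to0$, $\bar\varepsilon\sim\varepsilon$, $n/p\to\infty$ and $q^{-1/2}=o(\varepsilon^{b/2})$. Put

$$
J(s,x)=\alpha x\,\xi'(sx).
$$

For $s,x\in[0,1]$, this function is convex and nondecreasing in $x$, and $\int_0^sJ(u,x)\,du=\alpha\xi(sx)$.

*Step 1: A family of experiments.* Let $B=\beta$ be uniform on the sphere, and give $\Theta$ the normal prior above. For $s\in[0,1]$, replace $X_i$ by $\sqrt sX_i+\sqrt{1-s}X_i'$, with independent standard normal $X'_i$. The new data have link $\kappa_s$, where

$$
f_s(y,t,z)=Ef(y,\sqrt s\,t+\sqrt{1-s}\,T',z).
$$

This operation preserves the bounds in (R) and does not lower orders. Lemma A.3 therefore holds uniformly in $s$.

We also observe $G_\lambda=p\lambda\beta+\sqrt p\,\mathbb B_\lambda$, where $\mathbb B$ is an independent Brownian motion in $\mathbb R^p$. Let $p\,\ell(s,\lambda)$ be the log likelihood ratio of all the data against the law with $s=0$ and no drift in $G$. Put $F=E\ell$.

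Let $\bar\beta$ and $\Sigma$ be the posterior mean and covariance of $\beta$, and let $\beta'$ be a posterior draw. Put $R=\beta^T\beta'$ and $\rho_n(s,\lambda)=ER=E|\bar\beta|^2$. Itô's formula, with innovation Brownian motion $\tilde{\mathbb B}$, gives

$$
d\bar\beta=\sqrt p\,\Sigma\,d\tilde{\mathbb B},\qquad d\ell=\tfrac12|\bar\beta|^2d\lambda+p^{-1/2}\bar\beta^Td\tilde{\mathbb B}. \tag{A.10}
$$

Thus $\partial_\lambda F=\rho_n/2$ and $\partial_\lambda\rho_n=pE\|\Sigma\|_F^2$. At $s=0$, Laplace's method on the sphere gives, locally uniformly in $\lambda$,

$$
2F(0,\lambda)\to\lambda-\log(1+\lambda)=\sup_{0\le z<1}\{\lambda z+z+\log(1-z)\}. \tag{A.11}
$$

Given the other data, the $X_i$ follow an Ornstein–Uhlenbeck flow in the time $-\frac12\log s$. Along this flow, relative entropy decreases at the rate of the relative Fisher information (de Bruijn's identity; Bakry et al. 2014, sec. 5.2). With $f=\partial_t\kappa$, the gradient of $p\ell$ in $X_i$ is the posterior mean of $\sqrt s\,\beta S_i(f_s)$. Hence

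$$
\partial_sF=\frac n{2p}E\{R\,S_n(f_s)S_n'(f_s)\}. \tag{A.12}
$$

Here and below, $S'$, $M'$, $\Pi'$ and $\varrho'$ are computed with $\beta'$ in place of $\beta$. They have the same marginal laws as the unprimed quantities.

*Step 2: Evaluating the derivative.* We show that, uniformly in $(s,\lambda)$,

$$
\partial_sF=\tfrac12EJ(s,R)+o(1). \tag{A.13}
$$

Put $\hat A=I(\Omega_n)D^{-1}M^TM'D^{-1}$, which is tight by Lemma A.3(iii). Let $f,f'$ be first derivatives of $\kappa$, with assigned orders $j,j'\le b$. Let $\chi=\chi(s,R,\hat A)$ be bounded and continuous. We claim that

$$
\varepsilon^{-(j+j')/2}E\{\chi\,S_n(f_s)S'_n(f'_s)\}=E\{\chi\,\Psi^*_{f,f'}(sR,\hat A)\}+o(1). \tag{A.14}
$$

The proof is a leave-one-out, or cavity, argument. Under $P^\circ$, draw $\beta'$ using only $G$ and the first $n-1$ observations, and draw the last observation independently from $\mu\otimes N(0,I_{p+q})$. Let $\pi_\beta=\Pi_{n-1}\kappa_s$, evaluated at that observation. Let $\bar\pi$ be its average over the same posterior of $\beta$.

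The true joint law has density $\pi_\beta\pi_{\beta'}/\bar\pi$ relative to $P^\circ$, and this density is bounded above and below. Since $b\ge1$ and $d=1$, we have $E\kappa(y,t,Z)=1$, so $\operatorname{ord}(\kappa_s-1)\ge1$. By Lemma A.3(iii), all three factors tend to one in probability. The left side of (A.14) equals

$$
E^\circ\big\{\chi\,\varepsilon^{-(j+j')/2}(\Pi_{n-1}f_s)(\Pi'_{n-1}f'_s)/\bar\pi\big\}.
$$

The normalized product is bounded in $L^{1+1/b}$, so we may replace $\bar\pi$ by one. By Lemma A.3(i), we may compute $\hat A$ from the first $n-1$ observations. By Lemma A.3(ii), we may replace the two posterior means by $f_s^M$ and $(f'_s)^{M'}$ on $\Omega_{n-1}$.

Integrating their product over the last observation gives $\Psi_{f,f'}(sR,M^TM')$. Now apply (A.8), and return to the true law and the full sample. These last replacements are valid because

$$
|\Psi^*_{f,f'}(sR,\hat A)|\le C(\varrho/\sqrt\varepsilon)^j(\varrho'/\sqrt\varepsilon)^{j'},
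$$

which is also bounded in $L^{1+1/b}$. This proves (A.14).

By (A.6), $M_l^TM'_m=q^{-1}\sum_{i,i'}\Gamma_{ii'}S_i(\partial_{z_l}\kappa_s)S'_{i'}(\partial_{z_m}\kappa_s)$. All moments of $\|\Gamma-I\|$ tend to zero. Hölder's inequality therefore gives

$$
\hat A_{lm}=\varepsilon^{-(w_l+w_m-2)/2}\,\frac1n\sum_iS_i(\partial_{z_l}\kappa_s)S'_i(\partial_{z_m}\kappa_s)+o_{L^1}(1).
$$

Let $\Delta$ be the difference between the two sides of (A.9) at $(sR,\hat A)$. Exchangeability and (A.14), with $\chi=\arctan\Delta$, give $E(\Delta\arctan\Delta)\to0$. So $\hat A$ solves (A.9) up to $o_P(1)$. Because the system is triangular, $\hat A=\Lambda(sR)+o_P(1)$. Applying (A.14) with $\chi=R$ in (A.12) now proves (A.13).

*Step 3: Concentration of $R$.* Let $\bar\lambda=2+\max J_x$. Let $\nu_0$ be Lebesgue measure on $[0,1]$ plus a unit mass at $s=1$. Let $\nu$ be the product of $\nu_0$ and Lebesgue measure on $[0,\bar\lambda+1]$.

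Write $F_m$ for $F$ at sample size $m$. The increment $\Delta_m=p(F_m-F_{m-1})$ is an expected Kullback–Leibler divergence between predictive densities, so it is nonnegative. Also, $F_{2n}$ is bounded on the support of $\nu$, by (A.11) and (A.13) at sample size $2n$. On each side of $n$, within distance $n/\sqrt p$, there is therefore an $m$ with

$$
\int\Delta_m\,d\nu\le Cp^{3/2}/n .
$$

These sample sizes have the same $\alpha$, and $\mathcal R$ is monotone in the sample size. We may thus assume that $n$ itself satisfies this bound.

Given $(\beta,\Theta)$, the observations and $G_\lambda$ are independent. Deleting one observation changes $p\ell$ by the log ratio of two predictive densities that are bounded above and below. The second moment of this change is at most $C\Delta_n$. The Efron–Stein and Gaussian Poincaré inequalities give

$$
E\operatorname{var}(\ell\mid\beta,\Theta)\le\lambda/p+Cn\Delta_n/p^2 ,
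$$

whose $\nu$-integral tends to zero.

By rotation invariance, the conditional law of $\ell$ depends only on $\Theta^T\Theta$. By (A.5), it is on average within total variation $C\sqrt\varepsilon$ of the law at $\Theta^T\Theta=I$. The difference between two independent copies of $\ell$ therefore tends to zero in $\nu\otimes P$-measure.

Fix $\eta\in(0,1)$, and put $a_\eta=\eta^{-1}\int_\lambda^{\lambda+\eta}|\bar\beta|^2$ for $\lambda\le\bar\lambda$. By (A.10),

$$
a_\eta=\frac2\eta\{\ell(s,\lambda+\eta)-\ell(s,\lambda)\}+O_{L^2}\{(p\eta)^{-1/2}\}.
$$

Since $0\le a_\eta\le1$, the integral of $E|a_\eta-Ea_\eta|$ tends to zero. Since $\bar\beta$ is a martingale,

$$
E\big|a_\eta-|\bar\beta|^2\big|\le2\{\rho_n(s,\lambda+\eta)-\rho_n(s,\lambda)\}^{1/2},
$$

whose integral is $O(\sqrt\eta)$. Finally, $E(R-|\bar\beta|^2)^2\le3E\|\Sigma\|_F$, whose integral is $O(p^{-1/2})$ because $\partial_\lambda\rho_n=pE\|\Sigma\|_F^2$. Letting $\eta\downarrow0$ gives

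$$
\int_{\lambda\le\bar\lambda}E|R-\rho_n(s,\lambda)|\,d\nu\to0. \tag{A.15}
$$

*Step 4: The limit of $F$.* We use the adaptive paths of Barbier and Macris (2019). Fix $s_0,\eta\in(0,1]$ and $\lambda_0\in[0,1]$. For $\lambda_1\in[\lambda_0,\lambda_0+\eta]$, let

$$
\lambda(s)=\lambda_1+\int_s^{s_0}J_x\{u,x(u)\}\,du ,
$$

where either $x(u)$ is a constant in $[0,1)$, or $x(u)=\rho_n\{u,\lambda(u)\}$. The latter equation has a unique solution, since $\rho_n$ is continuous and is Lipschitz in $\lambda$.

Both $\rho_n(s,\cdot)$ and $J_x(s,\cdot)$ are nondecreasing. In either case, therefore, the map $\lambda_1\mapsto\lambda(s)$ does not shrink distances. After averaging over $\lambda_1$, (A.15) lets us replace $R$ by $\rho_n$ in (A.13). Integrating along the path and using (A.11), we find that $2F(s_0,\lambda_1)$ equals

$$
\sup_{0\le z<1}\Big[\lambda_1z+z+\log(1-z)+\int_0^{s_0}\big\{J(s,\rho_n)+(z-\rho_n)J_x(s,x(s))\big\}ds\Big],
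$$

up to an error whose average absolute value tends to zero.

For constant $x$, take $z=x$. By convexity, the integrand is at least $J(s,x)$. For $x=\rho_n$, the integrand is at most $J(s,z)$. Since $F$ is $\frac12$-Lipschitz in $\lambda$, letting $\eta\downarrow0$ gives

$$
2F(s_0,\lambda_0)\to\sup_{0\le z<1}\{\alpha\xi(s_0z)+\lambda_0z+z+\log(1-z)\}. \tag{A.16}
$$

*Step 5: The risk.* Suppose that $\rho_*$ is the unique maximizer of (4.2). At $(1,0)$, the limit in (A.16) has right derivative $\rho_*$ in $\lambda_0$ and left derivative $J(1,\rho_*)$ in $s_0$.

Each moment $ER^k=E\|E(\beta^{\otimes k}\mid\text{data})\|^2$ is nonnegative and nondecreasing in $s$ and $\lambda$. Convexity of $F$ in $\lambda$ gives $\lim_{\lambda\downarrow0}\limsup_n\rho_n(1,\lambda)\le\rho_*$. Together with (A.15) at $s=1$, this shows that in the original experiment $(s,\lambda)=(1,0)$,

$$
\limsup ER^{2k}\le\rho_*^{2k}\qquad\text{for all }k. \tag{A.17}
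$$

In particular, $|R|\le\rho_*+o_P(1)$.

In the other direction, (A.13) and monotonicity of the moments give

$$
2\{F(1,0)-F(s_0,0)\}\le(1-s_0)EJ(1,R)+o(1),
$$

with $R$ taken in the original experiment. Letting $n\to\infty$ and then $s_0\uparrow1$ yields $\liminf EJ(1,|R|)\ge J(1,\rho_*)$. If $\rho_*>0$, then $\xi\not\equiv0$, and $J(1,\cdot)$ is strictly increasing on $[0,1]$. Thus $|R|\to\rho_*$ in probability, whether or not $\rho_*=0$.

Let $Q=E(\beta\beta^T\mid\text{data})$. The largest value of $E(\hat\beta^T\beta)^2$ over unit-vector estimators is $E\|Q\|$, attained by a leading eigenvector. Since $E\|Q\|_F^2=ER^2\to\rho_*^2$, we have $\limsup E\|Q\|\le\rho_*$.

For the reverse inequality, let $P$ project onto the eigenvectors of $Q$ with eigenvalues at least $\eta$. Its rank is at most $1/\eta$. View $E\{(P\beta)^{\otimes2k}\mid\text{data}\}$ as a positive semidefinite matrix on symmetric $k$-tensors. Its trace is at least $(\operatorname{tr}PQ)^k$, and its rank is at most $(k+1)^{1/\eta}$. Hence

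$$
E(\operatorname{tr}PQ)^{2k}\le(k+1)^{1/\eta}ER^{2k}.
$$

By (A.17) with $k$ large, $\operatorname{tr}PQ\le\rho_*+o_P(1)$. Also $\|Q\|_F^2\le\|Q\|\operatorname{tr}PQ+\eta$. It follows that $\rho_*^2\le\rho_*\liminf E\|Q\|+\eta$, and so $E\|Q\|\to\rho_*$.

By (A.5), the Bayes risk under uniform orthonormal $\beta$ and $\Theta$ also tends to $1-\rho_*$. The eigenvector rule, with ties broken uniformly, attains this limit. That rule is equivariant, so its risk is the same for all orthonormal $\beta$ and $\Theta$. Hence $\mathcal R\to1-\rho_*$.

If $\xi\equiv0$, this would give $\mathcal R\to1$ for every $\alpha$, contradicting Theorem 1. So $\xi$ is strictly increasing on $[0,1]$. The maximum of (4.2) is convex in $\alpha$, and each maximizer $x$ supplies the subgradient $\xi(x)$. The maximizer is therefore unique wherever the maximum is differentiable, which excludes only countably many $\alpha$. The statements about $\alpha_c$ follow from its definition and the monotonicity of $\mathcal R$ in $n$. □
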